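# Learning Satisfy-s DNF: Multiplicity Automata Are Optimal under Cryptographic Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DNF formula is *satisfy-s* if no assignment satisfies more than $s$ of its terms. Beimel, Bergadano, Bshouty, Kushilevitz, and Varricchio used multiplicity automata to learn such formulas, with $t$ terms on $n$ variables, in time $\mathrm{poly}(n)\cdot t^{O(s)}$. They showed that their method fails for $s=\omega(1)$ and left open whether another algorithm succeeds. We answer this question under cryptographic assumptions. The following bounds allow membership queries and arbitrary hypotheses.

—If local pseudorandom generators of polynomial stretch exist, then satisfy-$s$ DNF is not learnable in polynomial time for any $s=\omega(1)$.

—If Goldreich's generator is secure on expanders and learning with errors is subexponentially hard, then for constant $s$ every polynomial-time learner needs $t^{\Omega(s/\log s)}$ queries. A stronger form of the expander assumption gives $t^{\Omega(s)}$, which matches the automaton algorithm.

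Both bounds hold already for an OR of $s$ decision trees. We apply them to depth-two circuits with a fixed symmetric top gate. Apart from one family of gates that remains open, such a class is learnable exactly when the gate has prime-power period, in which case multiplicity automata learn it. In particular, zero sets of sums of terms are learnable modulo 2 and modulo 3, but not modulo 6.

## 1. *Introduction*

A function whose Hankel matrix has small rank can be learned with membership and equivalence queries. Beimel et al. [2000] derived the learnability of many classes from this fact. They also exhibited classes of superpolynomial rank. Large rank, however, excludes only one method: monotone DNF has exponential rank and is learnable [Angluin 1988]. We show that for several central classes the limit of the rank method is also the limit of efficient learning.

1.1. SATISFY-$s$ DNF. Decision trees, which were learned by Bshouty [1995], are satisfy-1 formulas. Satisfy-$s$ formulas were first learned under an additional bound on the number of occurrences of each variable [Aizenstein and Pitt 1992; Blum et al. 1994]. Beimel et al. [2000] removed this restriction for constant $s$.

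They named three open problems that multiplicity automata cannot resolve: general DNF, DNF with $\omega(\log n)$ terms, and satisfy-$\omega(1)$ DNF. The first class is now known to be hard under cryptographic assumptions (see below). For the second, the rank bound has been beaten: Alman et al. [2025] learn $t$-term DNF in time $\mathrm{poly}(n)\cdot 2^{\tilde O(\sqrt t)}$, although the rank can be about $2^t$. For the third, we know of no earlier improvement on the exponent $O(s)$ for constant $s$, and of no hardness result for slowly growing $s$.

1.2. HARDNESS OF LEARNING. From random examples alone, DNF is hard to learn under average-case assumptions [Daniely and Shalev-Shwartz 2016]. Daniely and Vardi [2021] proved this for $\omega(1)$-term DNF, using local pseudorandom generators. Vardi [2026] proved hardness for juntas and decision trees, using learning with errors (LWE). Decision trees and formulas with few terms become easy once membership queries are allowed [Bshouty 1995; Blum and Rudich 1995].

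Angluin and Kharitonov [1995] showed that membership queries do not help in learning general DNF, so its hardness extends to learners with queries. Each of their examples carries a signature and a transcript of its verification, and additional terms accept every faulty transcript. A transcript can be faulty at many gates. The resulting overlap $s$ therefore grows with the size of the verification circuit.

1.3. OUR RESULTS. All our lower bounds are conditional, and the assumptions are stated in Section 2.3. Some assumption is necessary, since the classes in question are learnable in the PAC model if P = NP.

1.3.1. *Results on DNF Formulas.* Assuming a generator of constant locality and polynomial stretch, satisfy-$s$ DNF is not learnable in polynomial time when $s$ tends to infinity, however slowly (Theorem 4.2).

Our main result concerns the exponent (Theorem 4.7). Fix $s$, and allow the learner any polynomial running time. It must still make $t^{\Omega(s/\log s)}$ queries, and $t^{\Omega(s)}$ queries under the stronger assumption. With unbounded time, $O(nt)$ random examples suffice for every $s$. We claim this exponent only for constant $s$; by the result of Alman et al. it cannot hold up to $s=t$.

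1.3.2. *Results on Trees and Automata.* The same bounds hold for a majority vote of $s$ decision trees, and for nondeterministic automata with at most $s$ accepting paths per word (Corollary 5.1).

1.3.3. *Results on Symmetric Gates.* For $g:\mathbb N\to\{0,1\}$, consider the functions obtained by applying $g$ to the number of satisfied terms in a list. Multiplicity automata learn this class if $g$ has prime-power period. We prove that it is hard unless $g$ is an exclusive-OR of functions with prime-power periods (Theorem 5.2). This decides all threshold, exact-count and $\mathrm{MOD}_M$ gates. The case of $\mathrm{MOD}_6$ needs the quantitative bound, since the reduction to it loses a factor of $\sqrt s$ in the exponent.

1.3.4. *Techniques.* We keep the transcripts of Angluin and Kharitonov, but replace their signatures by a pseudorandom function on a domain of size $N^c$. The function computes $d$ public addresses, looks up a secret bit at each, and applies a predicate to these bits. One decision tree of size $N^{O(1)}$ can check an arbitrary operation on words of $\log N$ bits. The overlap thus counts word operations, and does not grow with $N$. Together with a unary encoding as in Daniely and Vardi [2021], this gives Theorem 4.2.

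Two obstacles stand between that argument and a linear exponent. First, the unary encoding spends $2^d$ overlapping terms on the predicate. We attach to each address an encryption of its secret bit, in a form that can be decrypted by reading $o(\log N)$ positions. One tree then evaluates the predicate. Second, the addresses must form an expander, and direct tabulation takes about $c^2$ word operations. We give a construction with $O(c)$ operations.

1.4. ORGANIZATION. Section 2 contains definitions and assumptions. Section 3 gives the reduction to learning. Section 4 constructs the generators and proves the lower bounds. Section 5 treats other classes.

## 2. *Background*

2.1. FORMULAS AND TREES. A *term* is a conjunction of literals, possibly empty. Let $\mathrm{OR}_s$ be the class of functions on $\{0,1\}^n$ that are an OR of at most $s$ decision trees. The size $t$ is the total number of leaves. An assignment reaches one leaf in each tree, so such a function has a satisfy-$s$ DNF with at most $t$ terms. Lower bounds for $\mathrm{OR}_s$ therefore apply to satisfy-$s$ DNF.

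THEOREM 2.1 [Beimel et al. 2000, Corollary 3.4 and Theorems 4.1 and 4.4]. *Over any field, a linear combination of $r$ terms is exactly learnable with $O(n^2r^4)$ field operations and $O(r^2n\log n)$ queries. A satisfy-$s$ DNF with $t$ terms is such a combination, with $r\le t^s$.*

2.2. THE LEARNING MODEL. We use the PAC model with membership queries. The learner is given $n$ and an upper bound $t$ on the size of the target $f$. It may ask for $f(z)$ at any point $z$, and it may draw labeled examples from an unknown distribution. Both requests count as *queries*. With probability at least $0.9$, it must output a circuit whose error under that distribution is at most $0.1$.

A class is *learnable with exponent $e$* if some learner runs in time polynomial in $n+t$, of any degree, and makes $O((n+t)^e)$ queries. A learner that runs in time $O((n+t)^e)$ has exponent $e$.

An exact learner that makes $Q$ membership and equivalence queries yields a learner in this model with $O(Q\log Q)$ queries, by testing each hypothesis on random examples [Angluin 1988]. Our bounds thus hold for exact learning as well.

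2.3. ASSUMPTIONS. Throughout, $N=2^k$ and $k\to\infty$. Elements of $W=\{0,1\}^k$ are called *words*. Two random strings of length $N^{O(1)}$ are *indistinguishable* if every circuit family of size $N^{O(1)}$ tells them apart with advantage $N^{-\omega(1)}$. A string is *pseudorandom* if it is indistinguishable from a uniform one. Since the adversaries are circuits, our constructions may be nonuniform.

ASSUMPTION A (local generators). *For some constants $\alpha>0$ and $\rho$, there is a pseudorandom generator from $m$ to $m^{1+\alpha}$ bits in which each output bit depends on at most $\rho$ input bits.*

This is a standard assumption; see Ishai et al. [2008] and Jain et al. [2021]. Composing the generator with itself a constant number of times gives a generator of constant locality from $N$ to $N^2$ bits.

For a map $\Gamma=(\Gamma_1,\dots,\Gamma_d):X\to V^d$ and a set $S\subseteq X$, define
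$$\mathrm{loss}(S)=\sum_{j=1}^d\big(|S|-|\Gamma_j(S)|\big).$$
The map is *$(r,\varepsilon)$-expanding* if $\mathrm{loss}(S)\le\varepsilon d|S|$ whenever $|S|\le r$.

ASSUMPTION B (Goldreich's generator on expanders). *There are constants $0<\varepsilon<1/2$ and $0<\delta<1$ such that, for every sufficiently large constant $d$, some predicate $P:\{0,1\}^d\to\{0,1\}$ has the following property. For every sequence of $(N^\delta,\varepsilon)$-expanding maps $\Gamma:X\to W^d$, and independent uniform tables $K_j:W\to\{0,1\}$, the string*
$$\Big(P\big(K_1(\Gamma_1(x)),\dots,K_d(\Gamma_d(x))\big)\Big)_{x\in X}$$
*is pseudorandom.*

This is the function of Goldreich [2000] on a $d$-partite hypergraph. Expansion of pairs forces $|X|\le N^{2\varepsilon d+1}$, so $\varepsilon$ also bounds the stretch. Assumptions of this form are made by Applebaum and Raykov [2016] and Applebaum and Kachlon [2019]. The usual candidate for $P$ is the XOR-MAJ predicate studied by Applebaum and Lovett [2018].

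The *strong form* of Assumption B says that, for some fixed $\varepsilon$ and all sufficiently large $d$, such a predicate exists for every $\delta>0$. We use it only to remove a factor of $\log s$.

ASSUMPTION C (subexponential LWE). *There are a constant $\theta>1/2$, moduli $q=m^{O(1)}$, and distributions $\chi$ on the integers in $(-q/8,q/8)$ such that the following holds for large $m$. Let $\sigma\in\mathbb Z_q^m$ be uniform. Circuits of size $2^{m^\theta}$ have advantage at most $2^{-m^\theta}$ in distinguishing independent samples $(a,\langle a,\sigma\rangle+\nu)$, with $a$ uniform and $\nu\sim\chi$, from uniform pairs.*

This is the problem of Regev [2009]; the usual choice of $\chi$ is a truncated Gaussian.

## 3. *The Reduction*

We first describe the pseudorandom functions that can be embedded in an OR of few trees.

A *table circuit* takes $c$ words, that is, $ck$ bits, as input. Each gate reads at most $2k$ bits, chosen among the input bits and the output bits of earlier gates. It outputs one word, which is an arbitrary function of the bits read. The outputs of the circuit are $d$ designated gates, with repetitions allowed.

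*Definition* 3.1. Let $c,L,d$ be constants. A *$(c,L,d)$ lookup generator* consists, for each large $k$, of

—a table circuit with at most $L$ gates, computing a map $\Gamma:W^c\to W^d$;

—a predicate $P:\{0,1\}^d\to\{0,1\}$; and

—a distribution on tuples $K=(K_1,\dots,K_d)$ of tables $K_j:W\to\{0,1\}$,

such that the truth table of
$$F_K(x)=P\big(K_1(\Gamma_1(x)),\dots,K_d(\Gamma_d(x))\big)$$
is pseudorandom. The tables need not be uniform or independent.

Fix such a generator. An *encoding* is a tuple $E=(E_1,\dots,E_d)$ of maps from $W$ to bit strings of a fixed length, at most $N^2$. The *transcript* $\tau(x)$ of $x\in W^c$ is the concatenation of $x$, the values of all gates on $x$, and the strings
$$E_1(\Gamma_1(x)),\ \dots,\ E_d(\Gamma_d(x)).$$
Its length is $n=O(N^2)$. Call a decision tree *small* if it has at most $2N^3$ leaves.

CLAIM 3.2. *The set of strings in $\{0,1\}^n$ that are not transcripts is accepted by an OR of at most $L+d$ small trees.*

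PROOF. For each gate, one tree reads the at most $3k$ bits recorded as its input and output. It accepts if they violate the table of the gate. This tree has at most $N^3$ leaves.

For each $j\le d$, one tree reads the word $u$ recorded as the $j$th output. It then compares the $j$th encoded block with $E_j(u)$, bit by bit, and accepts at the first difference. This tree has at most $N(N^2+1)$ leaves.

By induction on the gates, a string that begins with $x$ is rejected by all these trees exactly when it equals $\tau(x)$. □

CLAIM 3.3. *Suppose that an encoding $E$ can be chosen at random, jointly with $K$, so that:*

(a) *for every outcome there is an OR $H$ of at most $s'$ small trees with $H(\tau(x))=F_K(x)$ for all $x$;*

(b) *the pair $(E,F_K)$, given by its tables, is indistinguishable from $(E',U)$, where $E'$ is some random encoding and $U:W^c\to\{0,1\}$ is uniform and independent of $E'$.*

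*Then $\mathrm{OR}_{L+d+s'}$ is not learnable with any exponent $e<c/3$.*

PROOF. Put $s=L+d+s'$ and $t=2sN^3$. A learner with exponent $e<c/3$ makes at most $Q=O(N^{3e})=o(N^c)$ queries on these parameters. We turn it into a distinguisher.

Given tables $(E,F)$, define
$$f(z)=\begin{cases}F(x)&\text{if } z=\tau(x),\\ 1&\text{if $z$ is not a transcript.}\end{cases}$$
Run the learner on $f$, with examples $\tau(x)$ for uniform $x$. Each query can be answered by reading at most one entry of $F$. Let $h$ be the resulting hypothesis; take $h=0$ if the learner exceeds its time or query bound or outputs no circuit. Draw a fresh uniform $x^*$, and accept if $h(\tau(x^*))=F(x^*)$. This procedure is a randomized circuit of size $N^{O(1)}$.

On input $(E,F_K)$, the function $f$ is the OR of $H$ and the trees of Claim 3.2. It belongs to $\mathrm{OR}_s$ and has size at most $t$. The distinguisher therefore accepts with probability at least $0.9\cdot0.9=0.81$.

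On input $(E',U)$, the entry at $x^*$ was read during the simulation with probability at most $Q/N^c$. If it was not read, it is uniform and independent of $h(\tau(x^*))$. The acceptance probability is thus at most $1/2+o(1)$. Fixing the coins of the distinguisher contradicts (b). □

We apply Claim 3.3 with two encodings. The first is the unary encoding of Daniely and Shalev-Shwartz [2016] and Daniely and Vardi [2021]. The second is LWE encryption [Regev 2009] with its partial inner products tabulated. That subexponential LWE can hide a small junta was shown by Vardi [2026]; we give a direct construction of the form needed here.

THEOREM 3.4. *Suppose that a $(c,L,d)$ lookup generator exists, and let $e<c/3$.*

(1) *$\mathrm{OR}_{L+d+2^d}$ is not learnable with exponent $e$.*

(2) *Under Assumption C, $\mathrm{OR}_{L+d+1}$ is not learnable with exponent $e$.*

PROOF. (1) Let $E_j(u)\in\{0,1\}^W$ have a single 1, in position $u$. Denote the variables of the $j$th encoded block by $z_{j,u}$. For $b\in\{0,1\}^d$, consider the term
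$$T_b=\bigwedge_{j=1}^d\ \bigwedge_{u:\,K_j(u)\ne b_j}\bar z_{j,u}.$$
It accepts $\tau(x)$ exactly when $K_j(\Gamma_j(x))=b_j$ for all $j$. It is a decision tree with at most $dN+1$ leaves. Hence $H=\bigvee_{P(b)=1}T_b$ satisfies Condition (a) with $s'=2^d$. Condition (b) holds because $E$ is fixed and $F_K$ is pseudorandom.

(2) Choose a constant $\kappa$ with $\max(1,1/\theta)<\kappa<2$, and use LWE in dimension $m=\lceil k^\kappa\rceil$. Then $2^{m^\theta}=N^{\omega(1)}$. Draw one secret $\sigma$. For every $j\le d$ and $u\in W$, draw $a_{j,u}$ and $\nu_{j,u}$ independently, and set
$$b_{j,u}=\langle a_{j,u},\sigma\rangle+\nu_{j,u}+K_j(u)\lfloor q/2\rfloor \pmod q .$$
Since $|\nu_{j,u}|<q/8$, the residue $b_{j,u}-\langle a_{j,u},\sigma\rangle$ determines $K_j(u)$.

A residue occupies $w=\lceil\log_2q\rceil=O(\log k)$ bits. Divide the $m$ coordinates into $p=O(k^{\kappa-1}\log k)$ groups of at most $\lfloor k/w\rfloor$ coordinates each. For a group $I$ we have $|\mathbb Z_q^I|\le N$. Let $E_j(u)$ consist of $b_{j,u}$, followed by the residues
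$$\langle a_{j,u}|_I,\,v\rangle\qquad\text{for all groups $I$ and all } v\in\mathbb Z_q^I,$$
in a fixed order. Its length is at most $(pN+1)w\le N^2$ for large $k$.

To recover $K_j(u)$, it suffices to read $b_{j,u}$ and, for each $I$, the residue indexed by $v=\sigma|_I$. These positions depend on $\sigma$ but not on $u$. Their number is
$$(p+1)w=O(k^{\kappa-1}\log^2k)=o(k).$$
Let $H$ be the tree that reads these positions in all $d$ blocks, recovers the $d$ bits, and applies $P$. It has at most $N$ leaves for large $k$. This proves Condition (a) with $s'=1$.

For Condition (b), note that $E_j(u)$ is computed from $(a_{j,u},b_{j,u})$ without knowledge of $\sigma$. Let $E'$ be computed in the same way from uniform pairs, independently of $K$. For each fixed $K$, a circuit of size $N^{O(1)}$ maps $dN$ LWE samples to $(E,F_K)$, and maps $dN$ uniform pairs to $(E',F_K)$. These are indistinguishable by Assumption C. Since $E'$ is independent of $K$, the pair $(E',F_K)$ is in turn indistinguishable from $(E',U)$. □

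## 4. *The Lower Bounds*

It remains to construct lookup generators with $c$ as large as possible in terms of $L+d$.

4.1. UNBOUNDED OVERLAP. The first construction is that of Goldreich et al. [1986], with constant depth and branching $N$.

CLAIM 4.1. *Under Assumption A, for every $c$ there is a $(c,L,d)$ lookup generator for some $L$ and $d$.*

PROOF. Let $G$ be a generator of constant locality $\rho$ from $N$ to $N^2$ bits. Index its input by $W$ and its output by $W^2$. Output bit $(a,u)$ applies some predicate $Q_{a,u}$ to the input bits at positions $v_1(a,u),\dots,v_\rho(a,u)$.

Let $F^1:W\to\{0,1\}$ be uniform. For $x\in W^{c-1}$, define
$$F^{c+1}(x,a,u)=Q_{a,u}\big(F^c(x,v_1(a,u)),\dots,F^c(x,v_\rho(a,u))\big).$$
The truth table of $F^{c+1}$ is obtained by applying $G$ to each of the $N^{c-1}$ blocks $F^c(x,\cdot)$. By induction and a hybrid argument over the blocks, it is pseudorandom.

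The function $F^1$ is a $(1,1,1)$ lookup generator. Suppose that $F^c$ is a $(c,L,d)$ lookup generator. For $F^{c+1}$, use $\rho$ gates to compute the words $v_i(a,u)$, followed by $\rho$ copies of the circuit for $F^c$, all with the same secret tables. One further gate outputs the $2^\rho$ bits of the truth table of $Q_{a,u}$, which fit in a word for large $k$. Each of these bits is obtained by looking up that word in a fixed table. The value of $F^{c+1}$ is then a fixed predicate of $\rho d+2^\rho$ lookups. □

THEOREM 4.2. *Under Assumption A, for every $e$ there is a constant $s$ such that $\mathrm{OR}_s$ is not learnable with exponent $e$. Consequently, if $s(n)\to\infty$, then satisfy-$s(n)$ DNF is not learnable in polynomial time.*

PROOF. Apply Claim 4.1 with $c>3e$, and then Theorem 3.4(1). A learner for satisfy-$s(n)$ DNF with running time $O((n+t)^e)$ would learn this class $\mathrm{OR}_s$ for all large $n$, which is all that the reduction uses. □

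4.2. EXPANDERS WITH SMALL TABLE CIRCUITS. Under Assumption B, a table circuit for an expanding map gives a lookup generator. Applebaum and Raykov [2016] obtain pseudorandom functions from expanders in this way. Our task is to minimize the number of gates.

We use good codes with linear-size encoders [Spielman 1996]. There are an integer $A$ and a constant $\eta>0$ such that, for every $c$, some linear map $\mathrm{GF}(2)^c\to\mathrm{GF}(2)^{Ac}$ sends every nonzero vector to a vector of weight at least $\eta Ac$, and is computed by $O(c)$ XOR gates of fan-in two. Reversing the wires computes the transposed map with $O(c)$ gates. Applied bitwise to words, both circuits are table circuits.

CLAIM 4.3. *Let $\Gamma:X\to V^d$ be a random map whose values on any set of at most $r\le|V|$ points are independent and uniform. If*
$$|X|\cdot2^d\cdot(r/|V|)^{\varepsilon d}<1/2,$$
*then $\Gamma$ is $(r,\varepsilon)$-expanding with positive probability.*

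PROOF. Fix $S$ of size $i\le r$, and expose the $di$ values $\Gamma_j(x)$, $x\in S$, one at a time. The loss is the number of values that repeat an earlier value in the same coordinate. Each value does so with conditional probability at most $r/|V|$. Thus the loss exceeds $\varepsilon di$ with probability at most $2^{di}(r/|V|)^{\varepsilon di}$. The sum over all nonempty $S$ is less than $\sum_{i\ge1}2^{-i}=1$. □

The next claim applies one expanding map to each letter of a codeword. For a code of constant relative distance, the expansion deteriorates by a constant factor, whatever the length of the code.

CLAIM 4.4. *Let $h:Y\to V^d$ be $(r,\varepsilon)$-expanding, and let $C\subseteq Y^\ell$ have minimum distance at least $\Delta>0$. Define $\Gamma:C\to(V^\ell)^d$ by*
$$\Gamma_j(y)=\big(h_j(y_1),\dots,h_j(y_\ell)\big).$$
*Then $\Gamma$ is $(r,2\varepsilon\ell/\Delta)$-expanding.*

PROOF. Fix $S\subseteq C$ with $|S|\le r$. For a position $i$, list the letters $u_1,u_2,\dots$ that occur at that position in $S$, in order of their frequencies $\varphi_1\ge\varphi_2\ge\cdots$. Say that $u_a$ is *$j$-marked at position $i$* if $h_j(u_a)=h_j(u_{a'})$ for some $a'<a$. Let $\mu_a$ be the number of $j$ for which this happens.

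The sum $\mu_1+\dots+\mu_a$ is the loss of $\{u_1,\dots,u_a\}$ under $h$, so it is at most $\varepsilon da$. Summation by parts, with $\varphi_a=0$ beyond the end of the list, gives
$$\sum_a\varphi_a\mu_a=\sum_a(\varphi_a-\varphi_{a+1})(\mu_1+\dots+\mu_a)\le\varepsilon d\sum_a\varphi_a=\varepsilon d|S|.$$
Hence there are at most $\varepsilon d\ell|S|$ triples $(y,i,j)$ such that $y\in S$ and $y_i$ is $j$-marked at position $i$.

Now fix $j$, and let $y\ne y'$ in $S$ have the same image under $\Gamma_j$. At each of the at least $\Delta$ positions where they differ, the later of their two letters is $j$-marked. So one of $y,y'$ has at least $\Delta/2$ positions that are $j$-marked. In each fiber of $\Gamma_j$ on $S$, therefore, all elements but at most one have that many $j$-marked positions. Summing over the fibers and over $j$,
$$\frac{\Delta}{2}\cdot\mathrm{loss}(S)\le\varepsilon d\ell|S|.\qquad\square$$

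THEOREM 4.5. *For every $\varepsilon>0$ there is an integer $D$ with the following property. For every $c$ there is $\delta>0$ such that, for large $k$, some $(N^\delta,\varepsilon)$-expanding map $W^c\to W^{Dc}$ has a table circuit with $O(c)$ gates. The implied constant depends only on $\varepsilon$.*

PROOF. Put
$$\varepsilon'=\varepsilon\eta/2,\quad D=\lceil4A/\varepsilon'\rceil,\quad d=Dc,\quad \ell=Ac,\quad k'=\lfloor k/\ell\rfloor,\quad r=2^{k'/2}.$$
Since $\varepsilon'd\ge4\ell$, for large $k$ we have
$$N\cdot2^d\cdot2^{-k'\varepsilon'd/2}\le2^{k+d-2k'\ell}\le2^{d+2\ell-k}<1/2 .$$
By Claim 4.3 there is an $(r,\varepsilon')$-expanding map $h:W\to(\{0,1\}^{k'})^d$.

Encode $x\in W^c$ bitwise as $y\in W^\ell$. Distinct inputs give codewords that differ in at least $\eta\ell$ words. Let $\Gamma_j(x)$ be the concatenation of $h_j(y_1),\dots,h_j(y_\ell)$, padded with zeros to $k$ bits. By Claim 4.4, $\Gamma$ is $(r,\varepsilon)$-expanding. For large $k$, $r\ge N^\delta$ with $\delta=1/(3\ell)$.

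The code takes $O(c)$ gates. Each $h(y_i)$ depends on one word and has $dk'\le Dk$ bits, so it takes $D$ gates. Each $\Gamma_j$ copies at most $k$ of these bits and takes one gate. The total is $O(c)+D\ell+d=O(c)$. □

In Theorem 4.5 the constant $\delta$ decreases with $c$. To keep it fixed we pay a logarithmic factor. The proof follows the recursion between expansion and independence of Christiani et al. [2015], and uses a transposed code as in Ishai et al. [2008].

THEOREM 4.6. *For every $\varepsilon>0$ and $0<\delta<1$ there is an integer $D$ with the following property. For every power of two $c$ and large $k$, some $(N^\delta,\varepsilon)$-expanding map $W^c\to W^{Dc}$ has a table circuit with $O(c\log 2c)$ gates. The implied constant depends only on $\varepsilon$ and $\delta$.*

PROOF. We may assume that $\varepsilon<\eta/8$. Put $r=N^\delta$ and choose $D$ with $(1-\delta)\varepsilon D\ge2$. For maps $W^c\to W^{Dc}$, the expression in Claim 4.3 is at most $2^{Dc}N^{-c}$, which is less than $1/2$ for large $k$. For $c=1$, a random map therefore works, and it takes $D$ gates.

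Suppose that $h$ is the map for $c$, and put $d=Dc$. Apply Claim 4.4 to all pairs of inputs, with $\ell=2$ and $\Delta=1$. This gives an $(r,4\varepsilon)$-expanding map $W^{2c}\to(W^2)^d$. Repeat each coordinate $2A$ times. The resulting map $\Pi$ has $d'=2Ad$ coordinates and is still $(r,4\varepsilon)$-expanding.

Let $B$ be the $d'\times2d$ matrix of the code for messages of length $2d$. Choose independent uniform tables $R_1,\dots,R_{d'}:W^2\to W$, and define, bitwise,
$$\Gamma(x)=B^{\mathsf T}\big(R_1(\Pi_1(x)),\dots,R_{d'}(\Pi_{d'}(x))\big)\in W^{2d}.$$

We show that the values of $\Gamma$ on a nonempty set $S$ of size at most $r$ are independent and uniform. Call coordinate $j$ *shared* for $x\in S$ if another element of $S$ has the same image under $\Pi_j$. The number of shared pairs $(x,j)$ is at most $2\,\mathrm{loss}(S)\le8\varepsilon d'|S|$. So some $x$ has fewer than $\eta d'$ shared coordinates. No nonzero codeword is supported on these coordinates, and hence the remaining rows of $B$ have rank $2d$.

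Fix all table entries except those that $x$ reads in its unshared coordinates. This determines $\Gamma$ on $S\setminus\{x\}$ and leaves $\Gamma(x)$ uniform. Independence follows by induction on $|S|$.

By Claim 4.3, some choice of the tables makes $\Gamma$ an $(r,\varepsilon)$-expanding map. Its circuit consists of two circuits for $h$ and $O(c)$ further gates. This recurrence gives the stated size. □

4.3. THE EXPONENT. We can now prove the main theorem.

THEOREM 4.7. *Under Assumptions B and C, there is $\gamma>0$ such that, for every sufficiently large constant $s$, neither $\mathrm{OR}_s$ nor satisfy-$s$ DNF is learnable with exponent $\gamma s/\log s$. Under the strong form of Assumption B and Assumption C, neither is learnable with exponent $\gamma s$. In that case the optimal exponent of both classes is $\Theta(s)$, for queries and for running time.*

PROOF. Take $\varepsilon$ and $\delta$ from Assumption B. For every sufficiently large power of two $c$, the map of Theorem 4.6 and the predicate of the assumption form a $(c,L,d)$ lookup generator with
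$$L+d+1\le C_0\,c\log 2c,$$
where $C_0$ does not depend on $c$. Given $s$, choose the largest such $c$ with $C_0c\log2c\le s$. Then $c=\Omega(s/\log s)$. By Theorem 3.4(2), $\mathrm{OR}_s$ is not learnable with exponent $c/4$.

Under the strong form, use Theorem 4.5 instead. Now $L+d+1=O(c)$, so we may take $c=\Omega(s)$. The matching upper bound is Theorem 2.1. □

## 5. *Other Classes*

5.1. CLASSES OF TREES AND AUTOMATA. A nondeterministic automaton is *$s$-ambiguous* if every word has at most $s$ accepting paths. For automata, $t$ denotes the number of states and $n$ the length of the words.

COROLLARY 5.1. *Up to the value of $\gamma$, Theorems 4.2 and 4.7 also hold for majority votes of at most $s$ decision trees and for $s$-ambiguous automata.*

PROOF. An OR of $s$ trees is the majority of these trees and $s-1$ copies of the constant 1. Conversely, any function of $s$ trees is computed by one tree with at most $t^s$ leaves, so Theorem 2.1 applies.

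A satisfy-$s$ DNF with $t$ terms is accepted by an $s$-ambiguous automaton with $t(n+1)$ states, which has one chain of states per term. A learner for automata with exponent $e$ thus gives a learner for formulas with exponent $2e$.

For the upper bound, work modulo a prime greater than $s$. The number of accepting paths has Hankel rank at most $t$, and acceptance is a polynomial of degree $s$ in this number. Rank is submultiplicative under entrywise products. The language therefore has Hankel rank $t^{O(s)}$, and the algorithm of Beimel et al. [2000, Theorem 3.3] learns it in time polynomial in this rank and $n$. □

If queries return the *number* of accepting trees, the target is a sum of at most $t$ terms, and Theorem 2.1 learns it in polynomial time for every $s$. The difficulty comes from seeing only the outcome of the vote.

5.2. CLASSES WITH A SYMMETRIC GATE. For a fixed $g:\mathbb N\to\{0,1\}$, let $g\circ\mathrm{AND}$ be the class of functions $g(T_1+\dots+T_t)$, where the $T_i$ are terms and repetitions are allowed. We say that $g$ has *period* $M\ge1$ if $g(x+M)=g(x)$ for all $x\ge0$.

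THEOREM 5.2.

(1) *If $g$ has prime-power period, then $g\circ\mathrm{AND}$ is exactly learnable in polynomial time.*

(2) *If $g$ has no period, then under Assumption A the class is not learnable in polynomial time.*

(3) *If $g$ has a period but is not an exclusive-OR of functions with prime-power periods, then under Assumptions B and C the class is not learnable in polynomial time.*

Part (1) is a standard consequence of Theorem 2.1. Part (3) uses the polynomials of Barrington et al. [1994].

PROOF. (1) Let the period be $p^a$. By Lucas's theorem, the functions $\binom xj\bmod p$, for $0\le j<p^a$, have period $p^a$. Their values on $0,\dots,p^a-1$ form a triangular matrix with unit diagonal. Hence $g$ is a linear combination of them over $\mathrm{GF}(p)$.

For $x=\sum_iT_i$, the value $\binom xj$ is the sum of all products of $j$ of the terms. The target is thus a linear combination of at most $(t+1)^{p^a}$ terms, and Theorem 2.1 applies.

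(2) We first show that for every $R\ge1$ there are $u,v\ge0$ such that
$$g(u)\ne g(v),\qquad g(u+j)=g(v+j)\quad(1\le j\le R).\tag{$*$}$$
Suppose not. Then every window of $R$ consecutive values determines the value before it. Beyond any point there are two equal windows at distance at most $2^R$. Some distance $M$ occurs arbitrarily far out. Moving backward from such pairs gives $g(x)=g(x+M)$ for all $x$, a contradiction.

Fix $s$. By Folkman's theorem [Graham et al. 1990], there is an $R$ such that every 2-coloring of $\{1,\dots,R\}$ admits $b_1,\dots,b_s$ whose nonempty subset sums all lie in this set and have one color. Take $u,v$ as in $(*)$, and color $j$ by $g(u+j)$. Choose $a\in\{u,v\}$ so that $g(a)$ differs from the common color. Then
$$g(a+b_1z_1+\dots+b_sz_s),\qquad z\in\{0,1\}^s,$$
is the OR of the $z_i$ or its negation.

Substitute a decision tree for each $z_i$, written as the sum of the terms at its accepting leaves. Write $a$ as a sum of empty terms. Up to a known negation, every function of size $t$ in $\mathrm{OR}_s$ then belongs to $g\circ\mathrm{AND}$ with at most $a+Rt$ terms. A learner for $g\circ\mathrm{AND}$ with exponent $e$ would learn every $\mathrm{OR}_s$ with exponent $e$, contrary to Theorem 4.2.

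(3) Factor the period as $M=M_1\cdots M_\ell$, with powers of distinct primes, and regard $g$ as a function on $\mathbb Z_{M_1}\times\dots\times\mathbb Z_{M_\ell}$. Consider the sums
$$g(a)\oplus g(a+b)\oplus g(a+b')\oplus g(a+b+b'),$$
where $b$ is supported on one coordinate and $b'$ on another. If all these sums vanish, the effect of changing one coordinate does not depend on the others. Then $g$ is an exclusive-OR of functions of single coordinates, which is excluded.

So some sum equals 1, and one of its four values differs from the other three. After renaming the corners and coordinates,
$$g(a)\ne g(a+b)=g(a+b')=g(a+b+b'),$$
where $M_1b\equiv M_2b'\equiv0\pmod M$.

Let $p_1,p_2$ be the primes dividing $M_1,M_2$, and let $q_i$ be the least power of $p_i$ greater than $\sqrt s$. For $z\in\{0,1\}^s$, let $I_i(z)$ be 0 if $q_i$ divides $\sum_jz_j$, and 1 otherwise. Since $q_1q_2>s$, both $I_1$ and $I_2$ vanish exactly when $z=0$.

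As in Part (1), there is an integer polynomial $U_i$ of degree less than $q_i$ with $U_i(z)\equiv I_i(z)\pmod{p_i}$. Because $I_i(z)\in\{0,1\}$, it follows that $U_i(z)^{M_i}\equiv I_i(z)\pmod{M_i}$. Therefore
$$g\Big(\big(a+b\,U_1(z)^{M_1}+b'\,U_2(z)^{M_2}\big)\bmod M\Big)$$
is the OR of the $z_j$ or its negation. The polynomial inside has degree $\Delta\le M^2\sqrt s$.

Substitute decision trees of total size $t$, expand into products of terms, and reduce the coefficients to $\{0,\dots,M-1\}$. Each product is a term or is identically zero. This gives a representation in $g\circ\mathrm{AND}$ with at most $M(t+1)^\Delta$ terms. A learner for $g\circ\mathrm{AND}$ with exponent $e$ would thus learn $\mathrm{OR}_s$ with exponent $eM^2\sqrt s$. For large $s$ this contradicts the bound $\gamma s/\log s$ of Theorem 4.7. □

Let $\mathrm{MOD}_M$ be the gate that accepts the multiples of $M$.

COROLLARY 5.3. *Under Assumptions B and C, for fixed $M\ge2$ the class $\mathrm{MOD}_M\circ\mathrm{AND}$ is learnable in polynomial time if and only if $M$ is a prime power.*

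PROOF. Prime powers are covered by Theorem 5.2(1). Otherwise take $a=0$, and nonzero $b,b'$ supported on two different coordinates. The four values of the gate are $1,0,0,0$, so the proof of Theorem 5.2(3) applies. □

Theorem 5.2 leaves open the gates that are an exclusive-OR of two or more nonconstant functions with coprime prime-power periods. The simplest is $\mathrm{MOD}_2\oplus\mathrm{MOD}_3$.
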